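# Optimal k-Server Advice: Incompressibility in the Euclidean Plane and a Treewidth Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online algorithm for the $k$-server problem is optimal if it is told which server to move, at a price of $\log k$ bits per request. We ask when the metric space allows this advice to be compressed. In the Euclidean plane it does not. For every $k\ge2$, a 1-competitive algorithm needs asymptotically $\log k$ bits per request, and from a suitable initial configuration an optimal algorithm needs $(n-2k)\log k$ bits for $n$ requests. The worst-case rate over planar graphs is also exactly $\log k$. For graphs of treewidth at most $\alpha$ and arbitrary size, the worst-case rate is $\log\min\{\alpha,k\}\pm O(\log\log k)$. It follows that any class of graphs, with arbitrary edge lengths, has rate $O(\log\log k)$ if its treewidth is bounded and exactly $\log k$ otherwise. Likewise, for fixed $d\ge2$, the space $\ell_p^d$ has rate $O(\log\log k)$ if $p\in\{1,\infty\}$ and exactly $\log k$ otherwise.

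## 1 Introduction

An online algorithm must answer each request before it sees the next one. Competitive analysis measures what this ignorance costs. Advice complexity measures how much information would remove it: an oracle that knows the input writes on a tape, and we count the bits that the algorithm reads.

For the $k$-server problem, the oracle can simply name the server that an optimal solution uses. On general metrics this is the best possible up to a constant factor [3], while on a path one bit per request is enough [15]. Gupta, Kamali and López-Ortiz [11] studied the metrics in between. They obtained optimal solutions from short advice on graphs of small treewidth, but only approximate solutions on planar graphs. The known algorithms with short advice for Euclidean spaces are also approximate [3, 5].

We show that this division is unavoidable. Among classes of weighted graphs, bounded treewidth is exactly the condition under which the obvious advice can be compressed.

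### 1.1 Preliminaries

Logarithms are binary, and $[m]=\{1,\dots,m\}$. There are $k\ge2$ servers in a metric space $M$. Each of $n$ requests is a point to which a server must be brought, and the cost is the total distance travelled. Graphs are finite and connected, have positive edge lengths, and carry the shortest-path metric. Bounds involving $\log\log k$ assume $k\ge4$.

Algorithms are deterministic, know $M$ and the initial configuration, and have unlimited computing power. An algorithm is *optimal* if its cost always equals the offline optimum. It is *1-competitive* if it exceeds the optimum by at most a constant.

The *advice rate* $\rho_k(M)$ is the infimum of all $b$ for which some 1-competitive algorithm reads at most $bn+O(1)$ bits on inputs of length $n$. The constants may depend on $M$ and $k$, so the initial configuration does not affect the rate. The rate of a family of spaces is the supremum over its members. Naming the servers in long blocks gives $\rho_k(M)\le\log k$.

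We use four standard facts.

* **(F1)** An algorithm can be made *lazy* online without increasing its cost. A lazy algorithm moves nothing if the request is covered, and otherwise moves one server directly to it.
* **(F2)** In a tree decomposition, suppose that bags $U$ and $V$ contain vertices $u$ and $v$ respectively. Then every bag on the tree path from $U$ to $V$ meets every $u$–$v$ path; see [11, Section 3.1]. A graph of treewidth $\alpha$ has a decomposition with bags of size at most $\alpha+1$.
* **(F3)** Every planar graph is a minor of every graph of sufficiently large treewidth [16].
* **(F4)** A list of $H$ affine functions on $\mathbb R^j$ takes at most $(2H+1)^j$ sign vectors in $\{-,0,+\}^H$.

A norm is *curved* if there are vectors $e,f$ and a number $\kappa>0$ such that
$$\|e+zf\|=1+\kappa z^2+o(z^2)\qquad(z\to0).$$
For $1<p<\infty$ and $d\ge2$, the norm of $\ell_p^d$ is curved. To see this, take $e=2^{-1/p}(1,1)$ and $f=2^{-1/p}(1,-1)$ in the first two coordinates, with $\kappa=(p-1)/2$. A norm is *polyhedral with $F$ facets* if it is the maximum of $F$ linear functionals.

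### 1.2 Existing Results

Emek et al. [9] initiated the study of the $k$-server problem with advice. We use the tape model of Böckenhauer et al. [2]. On general metrics, $b$ bits per request give competitive ratio $O(\log k/b)$ for $3\le b\le\log k$ [3, 15]. Optimality can require $\Omega(n\log k)$ bits [3]. The version of that construction in [11] gives $\frac n2(\log k-\log \mathrm e)$ bits. It has a vertex for each proper subset of the servers, so it is far from planar.

Renault and Rosén [15] gave algorithms of ratio 1 for paths and trees. For $N$-vertex graphs of treewidth $\alpha$, Gupta et al. [11] proved that $O(\log\alpha+\log\log N)$ bits per request suffice for optimality. They also proved that $\frac12\log\alpha-O(1)$ bits per request can be necessary when $4\le\alpha<2k$. For planar graphs they obtained ratio 3 with $O(\log\log N)$ bits per request. In the Euclidean plane, constantly many bits per request give a constant ratio [3], and this was extended to higher dimensions in [5].

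Later work relates sublinear advice to randomization [7, 13]. Optimal online matching needs $\Theta(n\log n)$ bits in general bipartite graphs [14], whereas minimum-cost matching on the line needs $n-1$ bits [8].

### 1.3 Contribution

We prove the following bounds. The implicit constants are absolute.

| Spaces | Lower bound on $\rho_k$ | Upper bound on $\rho_k$ |
|---|---|---|
| Any curved norm, including the Euclidean plane | $\log k$ | $\log k$ |
| Planar graphs, even with unit lengths | $\log k$ | $\log k$ |
| Treewidth at most $\alpha$, where $\alpha\ge2$ | $\log\min\{\alpha-1,k\}$ | $\log\alpha+O(\log\log k)$ |
| $\ell_1^d$ | $\min\{d-1,\log k\}$ | $d+O(\log\log k)$ |

The main result is the first row. It also determines the worst-case rate over all metric spaces for every $k$. The upper bounds in the last two rows are attained by optimal algorithms and do not depend on the size of the space. The two dichotomies in the abstract are Corollaries 1 and 2.

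In the main lower bound, all servers converge on a hidden focus, and successive digits of its position determine which server belongs to each request. Hiding information in a limit point is a familiar device; see, for example, [4]. The difficulty is to force all servers to the focus, because repeating requests there would take exponentially many steps. We squeeze the instance into a thin strip, where $k$ requests at the focus suffice.

The upper bounds build on the use of separators in [11, 15]. They also use centroid hierarchies as in distance labelling [10], dyadic grouping as in [1], and random sampling as in [6, 12].

## 2 Lower Bounds

### 2.1 Forcing Families

As in [3, 11], we construct many inputs that require different decisions. We first isolate the counting argument, in a form that tolerates an additive constant.

Let $S=(s_1,\dots,s_k)$ consist of distinct points, let $I$ be a request sequence, and let $Z$ be a set of $k$ points. A *schedule* for $(S,I,Z)$ starts server $i$ at $s_i$, serves $I$ lazily, and then moves the servers bijectively to $Z$. There are finitely many schedules.

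**Definition 1.** Let $2\le\ell\le k$. A *forcing family* of depth $T$ over $[\ell]$ consists of $S$ and, for every word $w\in[\ell]^T$, a sequence $I_w$ of between $T$ and $T+k$ requests and a set $Z_w$ of $k$ points. For every $t\le T$, we require that

1. the $t$-th request of $I_w$ depends only on $w_1,\dots,w_{t-1}$;
2. every cheapest schedule for $(S,I_w,Z_w)$ serves this request with server $w_t$.

Let $c_w$ be the cheapest cost and $C=\max_w c_w$. Let $\delta$ be the least distance between two points of $S$ or two points of the same $Z_w$. The *spread* of the family is $\Gamma=C/\delta$.

**Lemma 1.** *If $M$ contains such a family, then*
$$\rho_k(M)\ \ge\ \frac{T\log\ell}{T+k+2k(k+\lceil8\Gamma\rceil)}.$$

*Proof.* Put $R=k+\lceil8\Gamma\rceil$. A *round* with word $w$ consists of $I_w$, then $R$ passes through $Z_w$, then $R$ passes through $S$. Start at $S$, and consider all $\ell^{Tm}$ choices of words for $m$ rounds.

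Let $D_w$ be the least cost of moving from $Z_w$ to $S$. Reversing a schedule shows that $D_w\le c_w$. An offline algorithm can serve a round at cost $c_w+D_w\le2C$.

Fix a lazy algorithm, and consider $R$ passes through a set of $k$ points. Once the algorithm covers the set, it stays there. If it never does, it moves in every pass, and at most $k$ of these moves start outside the set. It then pays at least $(R-k)\delta\ge8C$. In this case we say that the round *fails*.

Call a round *spoiled* if it or its predecessor fails. The spoiled rounds cost at least $4C$ on average. Every other round starts at $S$, reaches $Z_w$ and returns to $S$. In such a round, number the servers by their starting points. Call the round *good* if server $w_t$ serves its $t$-th request for every $t\le T$.

Choose $0<\gamma\le2C$ so that, for every $w$, each schedule that is not cheapest costs at least $c_w+\gamma$. A good round costs at least $c_w+D_w$. An unspoiled round that is not good costs at least $c_w+D_w+\gamma$. Including the spoiled rounds, we obtain
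$$\mathrm{ALG}\ \ge\ \mathrm{OPT}+\gamma\cdot\#\{\text{rounds that are not good}\}.$$
Thus a 1-competitive algorithm has at most $h$ rounds that are not good, where $h$ is independent of $m$.

Now fix the advice. The word of a good round is determined by the earlier rounds: its first $t-1$ letters determine the next request, and the algorithm's response is the next letter. One advice string therefore works for at most $(1+m\ell^T)^h$ choices of words. Some input requires $mT\log\ell-O(\log m)$ bits, and every input has at most $m(T+k+2kR)$ requests. ∎

Two further observations will be useful.

* **Stability.** A forcing family remains one if its distances are rescaled and then perturbed by a sufficiently small amount. Its spread at most doubles. Indeed, there are finitely many schedules, so a small perturbation creates no new cheapest schedule.
* **Parking.** A family for $\ell$ servers extends to $k$ servers if there are $k-\ell$ points at distance more than $C$ from each other and from all points of the family. Add them to $S$ and to every $Z_w$. No cheapest schedule moves the new servers, and the spread is at most $\max\{\Gamma,1\}$.

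### 2.2 The Euclidean Plane and Other Curved Norms

We first work with formal points $(y,x)$, where $y$ is called the *height*. Fix $T\ge1$ and $\varepsilon=1/(100k^4)$. For $w\in[k]^T$, put
$$x_t=-\sum_{\tau<t}\varepsilon^\tau w_\tau,\qquad x^*=x_{T+1}.$$
For $i,j\in[k]$ and $t\in[T]$, define
$$s_i=(i+1,\ i(i+1)),\qquad r_t=(\varepsilon^t,\ x_t),$$
$$q_j=(j\varepsilon^{T+1},\ x^*),\qquad z_j=(-\Lambda_j,\ x^*),\qquad \Lambda_j=(k+2)3^{k-j}.$$
Let $I_w=(r_1,\dots,r_T,q_1,\dots,q_k)$ and $Z_w=\{z_1,\dots,z_k\}$. The point $r_t$ depends only on the first $t-1$ letters. For a fixed $w$, all these points have distinct heights.

The *vertical cost* of a schedule is the sum of $|\Delta y|$ over its moves. Its *energy* is the sum of $(\Delta x)^2/|\Delta y|$.

**Lemma 2.** *Among the schedules of minimum vertical cost, every schedule of minimum energy serves $r_t$ with server $w_t$, for all $t$.*

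*Proof.* The vertical cost is at least
$$V=\sum_i(i+1)+\sum_j\Lambda_j,$$
with equality exactly when every move descends. One descending schedule, which we call *intended*, uses server $w_t$ for $r_t$ and server $j$ for $q_j$ and $z_j$. So it suffices to compare descending schedules.

The points $q_1,\dots,q_k$ are requested in increasing order of height. Hence, in a descending schedule, every server visits exactly one of them. Its subsequent move to $Z_w$ has energy zero.

For $P=(y_P,x_P)$ with $y_P>0$, let $u_P=(x_P-x^*)/y_P$. This is the slope from the focus $(0,x^*)$ to $P$. Summing geometric series gives
$$|u_{s_i}-i|\le2k\varepsilon,\qquad |u_{r_t}-w_t|\le2k\varepsilon,\qquad u_{q_j}=0.\tag{1}$$
For $y_P>y_Q>0$, direct expansion gives
$$\frac{(x_P-x_Q)^2}{y_P-y_Q}
=y_Pu_P^2-y_Qu_Q^2+\frac{y_Py_Q}{y_P-y_Q}(u_P-u_Q)^2.\tag{2}$$
Call the last term the *detour* of the move. The other terms telescope. Thus the energy of a descending schedule is $\sum_i y_{s_i}u_{s_i}^2$ plus the sum of its detours.

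Every move to a point $r_t$ or $q_j$ in such a schedule has $y_Q\le y_P/2$. Its detour therefore lies between $y_Q(u_P-u_Q)^2$ and twice that value.

Suppose that a descending schedule first differs from the intended one at $r_t$, where it uses server $i\ne w_t$. By (1), that server is at a point whose slope is within $2k\varepsilon$ of $i$. Its detour is at least
$$\varepsilon^t(1-4k\varepsilon)^2>\varepsilon^t/2,$$
and all later detours are nonnegative. The detours of the intended schedule from $r_t$ onward total at most
$$\sum_{\tau\ge t}2\varepsilon^\tau(4k\varepsilon)^2
+k\cdot2k\varepsilon^{T+1}(k+1)^2
\ \le\ (64k^2\varepsilon^2+8k^4\varepsilon)\,\varepsilon^t
\ <\ \varepsilon^t/4.$$
The earlier detours agree, so the intended schedule has smaller energy. ∎

**Theorem 1.** *Let $M$ be a space with a curved norm, and let $k\ge2$.*

1. *$\rho_k(M)=\log k$.*
2. *For every $n>2k$, there is an initial configuration from which any optimal algorithm reads at least $(n-2k)\log k$ bits on some input of length $n$.*

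*Proof.* Map $(y,x)$ to $ye+\theta xf$, where $\theta>0$. As $\theta\to0$, a move between different heights has length
$$|\Delta y|+\kappa\theta^2\frac{(\Delta x)^2}{|\Delta y|}+o(\theta^2).$$
There are finitely many words and schedules. For sufficiently small $\theta$, every cheapest schedule therefore minimizes the vertical cost and, subject to this, the energy. By Lemma 2, we have a forcing family over $[k]$.

As $\theta\to0$, we have $C\to V$ and $\delta\to1$. We may thus assume $\Gamma\le2V$, a bound independent of $T$. Letting $T\to\infty$ in Lemma 1 proves the first claim.

For the second, take $T=n-2k$ and append the requests $z_1,\dots,z_k$ to $I_w$. We check that a lazy solution of minimum vertical cost uses different servers for them.

If $z_j$ is the first of these requests served by server $i$, that server has paid vertical cost at least $(i+1)+\Lambda_j$ on reaching it. If its server has already served an earlier one, the move to $z_j$ has vertical cost at least $2\Lambda_j>(k+1)+\Lambda_j$. The number of requests of this second kind equals the number of servers that serve none of $z_1,\dots,z_k$. If this number is positive, the total vertical cost exceeds $V$.

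For small $\theta$, Lemma 2 now shows that every optimal lazy solution uses server $w_t$ for $r_t$. If two words first differ at $t$, their inputs agree through $r_t$. So one advice string cannot be optimal for both, and $k^T$ strings are needed. ∎

### 2.3 Planar Graphs and Classes of Unbounded Treewidth

**Theorem 2.** *For every $k\ge2$, each of the following families has rate exactly $\log k$:*

1. *planar graphs with unit edge lengths;*
2. *any class of graphs of unbounded treewidth, with arbitrary edge lengths.*

*Proof.* Take the Euclidean forcing family of depth $T$ from Theorem 1, and let $W$ be its finite set of points. Draw all segments between points of $W$, add vertices at crossings, and merge overlapping pieces. With Euclidean edge lengths, this is a planar graph $H$ whose metric on $W$ is the Euclidean one.

For the first claim, multiply all lengths by a large number, round them up to integers, and subdivide the edges into unit edges. By stability, the resulting planar graph contains a forcing family of depth $T$ and spread at most $4V$.

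For the second, (F3) gives a graph $G$ in the class that has $H$ as a minor. Assign length $\eta$ to the edges inside the branch sets. For each edge of $H$, choose one edge of $G$ that represents it and give it the same length. Give all remaining edges length $1/\eta$. As $\eta\to0$, distances between representatives of the branch sets converge to distances in $H$. Stability again gives a forcing family of depth $T$ and spread at most $4V$.

In both cases, apply Lemma 1 and let $T\to\infty$. ∎

### 2.4 Small Treewidth and the Manhattan Norm

**Theorem 3.** *For $\alpha\ge2$, unit-length graphs of treewidth at most $\alpha$ have rate at least $\log\min\{\alpha-1,k\}$.*

*Proof.* Let $\ell=\min\{\alpha-1,k\}$. We may assume $\ell\ge2$. By parking servers on long pendant paths, it suffices to treat $\ell$ servers.

For each word $v$ over $[\ell]$ of length at most $T$, create vertices $a_{v,1},\dots,a_{v,\ell}$. When $|v|<T$, also create a vertex $r_v$ and the edges
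$$a_{v,i}\,r_v\quad(i\in[\ell]),\qquad r_v\,a_{vj,j}\quad(j\in[\ell]),\qquad a_{v,i}\,a_{vj,i}\quad(i\ne j).$$
Attach a path of length $T$ to each $a_{\emptyset,i}$, and call its far end $s_i$. For $|w|=T$, attach a path of length $T$ to each $a_{w,i}$, and let $Z_w$ be the set of far ends. The sequence $I_w$ requests $r_v$ for the proper prefixes $v$ of $w$, in order.

To bound the treewidth, give $v$ a bag containing all $a_{v,i}$, and $r_v$ if it exists. Join it to the bag of $vj$ by a path of bags that retain $r_v$ and replace $a_{v,i}$ by $a_{vj,i}$, one index at a time. These bags have at most $\ell+2$ vertices. Pendant paths do not increase the width, which is at most $\ell+1\le\alpha$.

Give $a_{v,i}$ level $|v|$ and $r_v$ level $|v|+\frac12$. Extend the levels along the pendant paths so that $S$ is at level $-T$ and $Z_w$ at level $2T$. View a schedule as a collection of walks. The *waste* of a step is one minus its gain in level. Waste is nonnegative, and the cost of a schedule is $3T\ell$ plus its total waste.

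Every visit to a vertex $r_v$ wastes at least $\frac12$ on entering and $\frac12$ on leaving. These vertices are pairwise nonadjacent, so the waste is at least $T$. This is attained when server $i$ passes through $a_{v,i}$ for every prefix $v$ of $w$.

Consequently, in a cheapest schedule every step increases the level, and each requested vertex is visited exactly once. Such walks can reach $Z_w$ only through vertices indexed by prefixes of $w$. Suppose inductively that each server $i$ passes through $a_{v,i}$, where $v=w_1\cdots w_{t-1}$. Server $w_t$ can continue only through $r_v$. The others must then take their direct edges. This continues the induction and shows that server $w_t$ serves the $t$-th request.

Finally, $C=(3\ell+1)T$ and $\delta\ge2T$. The spread is bounded independently of $T$, and Lemma 1 applies. ∎

**Theorem 4.** $\rho_k(\ell_1^d)\ge\min\{d-1,\log k\}$.

*Proof.* Assume $d\ge2$. By parking, it suffices to treat $k\le2^{d-1}$. Choose distinct vectors $b_1,\dots,b_k\in\{-1,1\}^{d-1}$. Repeat the construction of Section 2.2 with $x\in\mathbb R^{d-1}$, keeping all heights but setting
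$$s_i=(i+1,b_i),\qquad x_t=-\sum_{\tau<t}4^{-\tau}b_{w_\tau}.$$
Map $(y,x)$ to $(y,\theta x)$. For small $\theta$, every cheapest schedule descends, so every server visits some $q_j$. Subject to this, the schedule minimizes $\sum\|\Delta x\|_1$, which is at least $\sum_i\|b_i-x^*\|_1$.

The coordinates of $x_t-x^*$ have the signs of $b_{w_t}$ and absolute values in $4^{-t}[\frac23,\frac43]$. Those of $b_i-x^*$ have the signs of $b_i$ and absolute values in $[\frac23,\frac43]$. The intended schedule thus moves monotonically towards $x^*$ in each coordinate and attains the bound.

Any schedule that attains the bound keeps each server in its original closed orthant about $x^*$. It must therefore use server $w_t$ for $r_t$. The spread is again at most $2V$ for small $\theta$, and Lemma 1 completes the proof. ∎

## 3 Upper Bounds

### 3.1 Matching with a Known Family of Costs

We start with a static problem. There is a set $S$ of $m$ servers and a family of at most $P$ functions $S\to\mathbb R\cup\{\infty\}$, both known in advance. Then $m$ customers arrive. Each reveals a function from the family, which gives its costs, and must be matched at once to an unused server.

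**Lemma 3.** *If a perfect matching of finite cost exists, an online algorithm can find one of minimum cost with $O(m\log\log(4mP))$ bits of advice.*

*Proof.* The *type* of a customer consists of its function and its arrival index. Let $X$ be the set of possible types, so $m\le|X|\le mP$. Write $c(x,s)$ for the costs, and put $\lambda=\lceil\log(2|X|)\rceil$. If $m\le\lambda$, the oracle names the servers directly. Assume $m>\lambda$.

*Prices.* Fix in advance a perturbation of the finite entries $c(x,s)$ that breaks all ties between matchings and reverses no strict comparison. Let $\mu$ be the resulting unique optimum for the actual customers.

For each customer $x$ and each $s\ne\mu(x)$ of finite cost, draw an arc from $\mu(x)$ to $s$ of length $c(x,s)-c(x,\mu(x))$. Every directed cycle has positive length, because $\mu$ is the unique optimum. This remains true after subtracting a small positive number from each arc. Let $p_s$ be the minimum reduced length of a walk starting at $s$, allowing the empty walk. Then
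$$c(x,\mu(x))+p_{\mu(x)}<c(x,s)+p_s\qquad(s\ne\mu(x))\tag{3}$$
for every customer $x$.

*A sample of the prices.* For $A\subseteq S$, define
$$v(x)=\min_{a\in A}\big(c(x,a)+p_a\big),\qquad
U_s=\{x\in X:c(x,s)+p_s<v(x)\},$$
where an empty minimum is infinite.

Include each server in $A$ independently with probability $1/\lambda$. If $x$ belongs to more than $\lambda^2$ sets $U_s$, then $A$ misses the first $\lambda^2$ servers in the order of $c(x,s)+p_s$. The probability that this happens for some $x$ is at most $|X|\exp(-\lambda)<1/2$. By Markov's inequality, we can therefore fix $A$ so that
$$|A|\le2m/\lambda,\qquad\text{each type lies in at most }\lambda^2\text{ sets }U_s.\tag{4}$$
By (3), a customer $x$ with $\mu(x)\notin A$ belongs to $U_{\mu(x)}$.

For each $s$, list the types with $c(x,s)<\infty$ in decreasing order of $v(x)-c(x,s)$, breaking ties in a fixed way. Then $U_s$ is a prefix of this list.

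Given $A$, all $m$ lists are determined by the signs of the expressions
$$\big(c(x,a)+p_a-c(x,s)\big)-\big(c(x',a')+p_{a'}-c(x',s)\big)$$
in which $a,a'\in A$ and all entries are finite. These are at most $|X|^5$ affine functions of $(p_a)_{a\in A}$. By (F4), their sign vector can be specified with $O(1+\lambda|A|)=O(m)$ bits. The oracle sends $A$, using $m$ bits, and this sign vector. The algorithm now knows the lists, but not the lengths of the prefixes $U_s$.

*Rounding the prefixes.* We construct sets $X=X_0\supseteq X_1\supseteq\cdots$. Given a nonempty $X_i$, restrict the list of $s$ to $X_i$. Let $U_s^i$ be the prefix obtained by rounding the length $|U_s\cap X_i|$ up to a power of two. Length zero stays zero, and the prefix is truncated if the list ends. Given $X_i$, this prefix can be specified with $O(\log\lambda)$ bits. By (4),
$$\sum_s|U_s^i|\le2\lambda^2|X_i|.$$

Include each server in a set $A_i$ independently with probability $1/(16\lambda^2)$, and put $X_{i+1}=\bigcup_{s\in A_i}U_s^i$. Consider three conditions:

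* $|X_{i+1}|\le|X_i|/2$;
* $|A_i|\le m/(4\lambda^2)$;
* every type in $X_i\setminus X_{i+1}$ lies in at most $16\lambda^3$ sets $U_s^i$.

By Markov's inequality, each of the first two fails with probability at most $1/4$. The third fails with probability at most $|X|\exp(-\lambda)<1/2$. Fix a sample satisfying all three.

After at most $\lambda$ stages, no type remains. For each stage, the oracle lists the members of $A_i$ and their prefixes, using $O(\lambda)$ bits per member and an end marker. This determines all sets $X_i$ and takes $O(m+\lambda)=O(m)$ bits.

*Serving the customers.* For each $s\notin A$, the oracle gives the index $i(s)$ for which the customer of $s$ lies in $X_{i(s)}\setminus X_{i(s)+1}$. It also gives the single prefix $U_s^{i(s)}$. This takes $O(m\log\lambda)$ bits.

When a customer $x\in X_i\setminus X_{i+1}$ arrives, one bit tells whether $\mu(x)\in A$. If so, the oracle names the server; these names take $O(\lambda|A|)=O(m)$ bits in total. Otherwise $\mu(x)$ belongs to the known set
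$$\{s\notin A:\ i(s)=i,\ x\in U_s^i\}.$$
This set has at most $16\lambda^3$ members, so $O(\log\lambda)$ bits identify the server. ∎

### 3.2 From Matching to the k-Server Problem

**Definition 2.** A space $M$ has *$(\ell,P)$-profiles for $k$ servers* if every set $S$ of at most $k$ points admits a family of at most $P$ functions $S\to\mathbb R\cup\{\infty\}$ with the following property. For each $r\in M$, there are members $f_1,\dots,f_\ell$ of the family and reals $a_1,\dots,a_\ell$ such that
$$\operatorname{dist}(r,s)=\min_{i\in[\ell]}\big(f_i(s)+a_i\big)\qquad\text{for all }s\in S.$$

**Lemma 4.** *If $M$ has $(\ell,P)$-profiles for $k$ servers, there is an optimal algorithm that reads*
$$n\big(\log\ell+O(\log\log(kP))\big)+O(k\log\log k)$$
*bits of advice.*

*Proof.* Fix all families and representations in Definition 2 in advance. The oracle chooses an optimal lazy solution. Divide the input into batches of $k$ requests, the last possibly shorter. We maintain that the algorithm has the same configuration as this solution at the start of each batch.

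Within a batch, call the initial server positions *items* $0,\dots,k-1$, and number the requests as items $k,k+1,\dots$. For a request $t$, let $\pi(t)<t$ be the previous item held by its server in the optimal solution. The map $\pi$ is injective.

Group the pairs $(\pi(t),t)$ according to the highest binary digit in which the two numbers differ, together with their common higher digits. In a group, every source $\pi(t)$ has a zero in this digit and every request $t$ has a one. Thus all sources of the group appear before all its requests.

For each item, the oracle gives the position of this digit for the pair in which the item is a source, and for the pair in which it is a request. If either pair does not exist, the oracle says so. This takes $O(\log\log k)$ bits per item. Before the first request of a group arrives, the algorithm knows all its sources, of which there are at most $k$.

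Use the profiles for these sources. For each request $t$ of the group, the oracle spends $\lceil\log\ell\rceil$ bits to select a pair $(f_t,a_t)$ that attains the distance to $\pi(t)$. Apply Lemma 3 to the functions $f_t$, and move the server that holds the selected source $\mu(t)$. The cost of the group is at most
$$\sum_t\big(f_t(\mu(t))+a_t\big)\le\sum_t\big(f_t(\pi(t))+a_t\big),$$
which is its cost in the optimal solution.

Every source belongs to one group and is used once, after it has appeared. Hence the required server is always available. The items left unused are exactly those outside the range of $\pi$, so the two configurations agree at the end of the batch. Summing the advice over the groups proves the bound. ∎

### 3.3 Graphs with Small Treewidth

**Theorem 5.** *On every graph of treewidth at most $\alpha$, with arbitrary edge lengths, there is an optimal algorithm that reads $n(\log\alpha+O(\log\log k))+O(k\log\log k)$ bits.*

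*Proof.* If $\alpha\ge k$, name the servers. Otherwise fix a tree decomposition of width at most $\alpha$, and assign each vertex a *home* bag containing it.

Given $S$, mark the homes of its members. Choose a bag whose removal leaves at most half of the marks in each component. Recurse on the components that contain marks. There are at most $1+\log k$ levels, each with at most $k$ chosen bags. As profiles, take the functions $\operatorname{dist}(z,\cdot)$ for all vertices $z$ in chosen bags.

For a vertex $r$, consider the bags chosen in components that contain its home. There is at most one per level. For $s\in S$, the first chosen bag on the tree path between the homes of $r$ and $s$ is among them. By (F2), it contains a vertex $z$ with
$$\operatorname{dist}(r,s)=\operatorname{dist}(r,z)+\operatorname{dist}(z,s).$$
For any other $z$, the right side is at least the left. We therefore have profiles with $\ell\le(\alpha+1)(1+\log k)$ and $P\le k(\alpha+1)(1+\log k)$. Apply Lemma 4. ∎

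**Corollary 1.** *Let $\mathcal G$ be any class of graphs, with arbitrary edge lengths. If its treewidth is bounded, then $\rho_k(\mathcal G)=O(\log\log k)$, with a constant depending on the class. Otherwise $\rho_k(\mathcal G)=\log k$ for every $k\ge2$. The same dichotomy holds with unit lengths for the connected members of a minor-closed class.*

*Proof.* Combine Theorems 2 and 5. For the last statement, (F3) shows that a minor-closed class of unbounded treewidth contains all planar graphs. ∎

### 3.4 Polyhedral Norms

**Theorem 6.** *For a polyhedral norm on $\mathbb R^d$ with $F$ facets, there is an optimal algorithm that reads $n(\log F+O(\log d+\log\log k))+O(k\log\log k)$ bits.*

*Proof.* We may assume $F<k$. Write $\|v\|=\max_{i\in[F]}\varphi_i(v)$. For a point $r$, put $a_i=\varphi_i(r)$ and
$$f_i(s)=\begin{cases}-\varphi_i(s)&\text{if }\varphi_i(r-s)=\|r-s\|,\\ \infty&\text{otherwise.}\end{cases}$$
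Then $\|r-s\|=\min_i(f_i(s)+a_i)$.

For fixed $S$ and $i$, the function $f_i$ is determined by the signs of $\varphi_i(r-s)-\varphi_j(r-s)$, where $j\in[F]$ and $s\in S$. These are at most $kF$ affine functions of $r$. By (F4), at most $P=F(2kF+1)^d$ profiles occur. Apply Lemma 4 with $\ell=F$. ∎

**Corollary 2.** *For fixed $d\ge2$, the rate of $\ell_p^d$ is exactly $\log k$ if $1<p<\infty$, and is $O(\log\log k)$ if $p\in\{1,\infty\}$. Moreover, uniformly in $d$,*
$$\rho_k(\ell_1^d)=\min\{d,\log k\}\pm O(\log\log k).$$

*Proof.* The norms of $\ell_1^d$ and $\ell_\infty^d$ have $2^d$ and $2d$ facets respectively. Apply Theorems 1, 4 and 6. For the uniform bound, either $d\ge\log k$ and we name the servers, or $\log d<\log\log k$. ∎

## Concluding Remarks

Planarity and low dimension do not reduce the advice rate of the $k$-server problem at ratio 1. Bounded treewidth and a fixed polyhedral norm reduce it at least exponentially.

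Our lower bounds concern ratio exactly 1. The instances of Section 2.2 use very small differences in cost, and we make no claim for a fixed ratio above 1. We have not determined the additive $O(\log\log k)$ terms, and we do not claim efficient implementations of the algorithms. It also remains to classify the finite-dimensional norms that are neither curved nor polyhedral.
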